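# Uniqueness of Linear Mixed Model Fits via the Elastic Net Penalty: Which Designs a Ridge Can Repair

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear mixed model; Elastic Net penalty; Multimodal likelihood; Uniqueness

## Abstract

In linear regression any positive ridge makes the Elastic Net solution unique. We ask whether a large enough ridge on the standard deviations of the random effects does the same in a Gaussian linear mixed model. We take the covariance of the $q\ge2$ random effects to be unstructured, the error variance to be known, and all fixed effects to carry an Elastic Net penalty. For almost every design with at least four subjects, a single ridge level works for all responses in exactly two cases. Either every subject has at least $q$ observations, or every subject has one observation and the random effects covariate vectors can be signed to form pairwise acute angles. For almost every other such design, every ridge level leaves a response with two global minimizers. The level needed for all responses of norm at most $\rho$ then has exact order $\rho^{2/3}$.

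## 1 Introduction

The Elastic Net of Zou and Hastie (2005) adds a ridge term to the LASSO. The criterion becomes strictly convex, so that for every design the estimate is unique and continuous in the response.

Sidi, Ritov and Ungar (2017) carried this penalty to the linear mixed model (LMM). Their method, LMMEN, places one ridge on the fixed effects and another on the scales of the random effects. The LMM likelihood is not concave, and their theory, like that of Bondell et al. (2010), concerns a local optimum. This raises a question: **can the second ridge be set high enough that there is only one optimum?**

We show that the answer depends on the row spaces of the subjects' design matrices, and that more data can make it worse. Consider a random intercept and slope with nonnegative visit times. A large ridge works if each subject is seen once, and also if each is seen at two distinct times. If both kinds of subject are present, no ridge works for all responses.

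Section 2 gives the model and earlier work, and Section 3 defines the criterion. Section 4 gives conditions under which a ridge succeeds or fails, and Section 5 classifies almost all designs and finds the rate $\rho^{2/3}$. Section 6 treats two common designs and Section 7 discusses the scope. Proofs are in the Appendix.

## 2 Model

There are $m$ independent subjects, with $n_i$ observations on subject $i$ and $N=\sum_i n_i$. With the error variance known and scaled to one,

$$y_i\sim N(X_i\beta,V_i),\qquad V_i=I+Z_iDZ_i'.$$

Here $D$ is any positive semidefinite $q\times q$ matrix, $q\ge 2$, and each $Z_i$ is nonzero. The stacked matrix $X$ is arbitrary and may have more columns than rows. Let $R_i\subset\mathbb R^q$ be the row space of $Z_i$, and let $V$ be block diagonal with blocks $V_i$. Matrix norms and inner products are Frobenius.

Gross et al. (2012) count the complex critical points of the one-way random effects likelihood and give bimodal examples. Grządziel (2016) bounds this count for models with two variance components. Neither considers a penalty or an unstructured $D$.

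Zwiernik et al. (2017) show that, in large samples, fitting a linear covariance model behaves like a convex problem with high probability. Cox (2020) gives conditions for almost sure uniqueness of a nonconvex global minimum. Such uniqueness does not exclude other local minima or jumps of the estimate.

Uniqueness for every response has been studied for convex criteria. Tibshirani (2013) proves it for the LASSO in general position, and Schneider and Tardivel (2022) characterize it for polyhedral norms. Our criterion, without its log determinant, is the variational form of trace norm regression (Srebro et al., 2005; Argyriou et al., 2008). We borrow the factorization used there. The failures found below come from the log determinant.

| Research | Criterion | Type of result |
|---|---|---|
| Zou and Hastie (2005) | Elastic Net regression | Unique for all designs and responses |
| Gross et al. (2012) | One-way LMM | Count of critical points |
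| Zwiernik et al. (2017) | Linear covariance model | Well behaved with high probability |
| This paper | LMM with ridge on random effects | Which designs admit uniqueness for all responses |

Table 1: Results on the number of optima.

## 3 Reparameterization and the Elastic Net Penalty

Following Chen and Dunson (2003), LMMEN writes $D=\Lambda\Gamma\Gamma'\Lambda$ with $\Lambda=\mathrm{diag}(d_1,\dots,d_q)$. Its penalty is

$$P(\beta)+\lambda_1^r\sum_j d_j+\lambda_2^r\sum_jd_j^2,\qquad P(\beta)=\lambda_1^f\|\beta\|_1+\lambda_2^f\|\beta\|^2.$$

Sidi et al. interpret the $d_j$ as standard deviations. We make this exact by giving the rows of $\Gamma$ unit length, so that $\sum_j d_j^2=\operatorname{tr}D$. Their own normalization, a unit diagonal, makes the penalty depend on the order of the effects (Müller et al., 2013), and we do not treat it.

Throughout, $\lambda_1^f\ge0$ and $\lambda_2^f>0$ are fixed. If $\lambda_1^r>0$, then every design has a response with two global minimizers (see the remark in A.3). The question therefore concerns $\lambda_1^r=0$. Writing $\lambda=\lambda_2^r>0$ and $L(D)=\sum_i\log\det V_i$, the criterion is

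$$F(\beta,D)=L(D)+(y-X\beta)'V^{-1}(y-X\beta)+P(\beta)+\lambda\operatorname{tr}D. \tag{1}$$

It is continuous and at least $P(\beta)+\lambda\operatorname{tr}D$, so it attains its minimum. Define

$$v_i=V_i^{-1}(y_i-X_i\beta),\quad u_i=Z_i'v_i,\quad U=\sum_iu_iu_i',\quad W_i(D)=Z_i'V_i^{-1}Z_i.$$

A point $(\beta,D)$ is *stationary* if

$$2X'v\in\partial P(\beta),\qquad \Omega:=\lambda I+\sum_iW_i-U\succeq0,\qquad \Omega D=0. \tag{2}$$

Every local minimizer over $\beta$ and $D\succeq0$ is stationary. We call $F$ *unimodal* if it has exactly one stationary point.

## 4 Tuning Parameter Selection

When $Z_i$ has rank one, write $Z_i'Z_i=z_iz_i'$ and $G_{ik}=z_i'z_k$. We use the following conditions.

**C1** Every $Z_i$ has rank $q$.

**C2** Every $Z_i$ has rank one, and the signs of the $z_i$ can be chosen so that all $G_{ik}>0$.

**C3** Two subjects have row spaces that are distinct, not orthogonal, and not both lines.

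**C4** Four subjects of rank one, labeled 1 to 4, satisfy $G_{12}G_{13}G_{23}<0$, and the numbers $G_{12}G_{34}$, $G_{13}G_{24}$, $G_{14}G_{23}$ are distinct.

Conditions C3 and C4 place no restriction on the remaining subjects.

**Theorem 1.** *Under C1 or C2 there is a finite $\bar\lambda$ such that $F$ is unimodal for every $\lambda>\bar\lambda$ and every $y$.*

**Theorem 2.** *Assume C3 or C4, and fix $\lambda_0>0$ and $J>0$. There is a constant $C$ such that, for every $\lambda\ge\lambda_0$, the ball $\|y\|\le C\lambda^{3/2}$ contains:*

1. *a response with two global minimizers whose covariance matrices are at distance at least $J$;*
2. *a nonempty open set of responses with a local minimizer that is not global.*

Call a design *identifiable* if the matrices $Z_iDZ_i'$ determine $D$.

**Corollary 1.** *Let the design be identifiable, and let some $Z_i$ have rank at least two. Some $\lambda>0$ makes the minimizer of $F$ unique for every $y$ if and only if every $Z_i$ has rank $q$.*

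## 5 Asymptotics

When no single level works, the ridge must grow with the size of the response. For a fixed design let

$$\lambda^*(\rho)=\inf\{\bar\lambda>0:\ F\text{ is unimodal whenever }\lambda\ge\bar\lambda\text{ and }\|y\|\le\rho\}.$$

**Theorem 3.** *Fix $q\ge2$, $m\ge4$ and $n_1,\dots,n_m\ge1$. For Lebesgue almost every $(Z_1,\dots,Z_m)$, and for every $X$, $\lambda_1^f\ge0$ and $\lambda_2^f>0$, the following holds.*

1. *If all $n_i\ge q$, or if all $n_i=1$ and C2 holds, then $\lambda^*$ is bounded.*
2. *Otherwise C3 or C4 holds, and there are constants $0<c<C$ such that, for all large $\rho$,*
$$c\rho^{2/3}\le\lambda^*(\rho)\le C\rho^{2/3}.$$

The exponent has an informal explanation. A response of size $\rho$ produces an estimate $D$ of size $T\approx\rho/\sqrt\lambda$. Under C3 or C4, the convex part of $F$ can have curvature as small as $\lambda/T$ in the direction of a second eigenvalue emerging from zero. The log determinant has negative curvature of order one in that direction. The two balance when $\rho\approx\lambda^{3/2}$.

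## 6 Case Study

We apply the results to two designs, without using data.

In the Good Judgment design of Sidi et al., subjects are questions and the random effects correspond to groups of forecasters. With indicator coding, $R_i$ is spanned by the coordinates of the groups that answered question $i$. If all groups answer all questions, C1 holds. If two questions share a group but were answered by different sets of groups, C3 holds. A single empty cell in an otherwise complete table thus removes the guarantee at every ridge level.

In a random intercept and slope model the rows of $Z_i$ are $(1,t)$, with $t\ge0$. One visit per subject gives C2. At least two distinct visit times per subject gives C1. Any mixture of the two gives C3.

## 7 Discussion

A ridge on standard deviations is linear in $D$, and it guarantees uniqueness only for special designs. A ridge on the entries of $D$ behaves differently. The second derivative of $L$ in direction $H$ is at least $-\sum_i\|Z_i\|^4\|H\|^2$, and the other terms of (1) are jointly convex. Adding $\mu\|D\|^2$ with $2\mu>\sum_i\|Z_i\|^4$ therefore gives strict convexity for every design.

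Our results concern the worst response for a fixed design, and the constants depend on that design. They do not say how often several optima occur under the model. We have not treated unknown error variance or unpenalized fixed effects. Among identifiable designs, only those with all subjects of rank one and satisfying neither C2 nor C4 remain unclassified.

## A Appendix: Proofs

Positive constants $c$ and $C$ may change from line to line. They never depend on $y$ or $\lambda$, or on the parameters $T$ and $\eta$ introduced below. Put $\kappa=\lambda_2^f/(\lambda_2^f+\|X\|^2)\in(0,1]$.

### A.1 A comparison inequality

**Lemma 1.** *Let $(\beta,D)$ satisfy $2X'v\in\partial P(\beta)$. For any $(\tilde\beta,\tilde D)$, put $H=\tilde D-D$ and $\tilde W_i=W_i(\tilde D)$. Then*

$$F(\tilde\beta,\tilde D)-F(\beta,D)\ge L(\tilde D)-L(D)+\langle\lambda I-U,H\rangle+\kappa\sum_iu_i'H\tilde W_iHu_i. \tag{3}$$

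*If $(\beta,D)$ is stationary, the right side is at least*

$$\langle\Omega,\tilde D\rangle+\kappa\sum_iu_i'H\tilde W_iHu_i-\sum_i\operatorname{tr}(W_iH\tilde W_iH). \tag{4}$$

*Proof.* Let $\delta=\tilde\beta-\beta$, and let $x$ stack the vectors $Z_iHu_i$. Then $y-X\tilde\beta=\tilde Vv-(X\delta+x)$. Expanding the square, the quadratic term of (1) changes by exactly

$$-2v'X\delta-\langle U,H\rangle+\|X\delta+x\|^2_{\tilde V^{-1}}.$$

The term $P$ changes by at least $2v'X\delta+\lambda_2^f\|\delta\|^2$. Since $\tilde V\succeq I$, the triangle and Cauchy–Schwarz inequalities give

$$\|X\delta+x\|^2_{\tilde V^{-1}}+\lambda_2^f\|\delta\|^2\ge\kappa\|x\|^2_{\tilde V^{-1}}.$$

This proves (3). Concavity gives $L(\tilde D)-L(D)\ge\sum_i\langle\tilde W_i,H\rangle$. Substituting $\tilde W_i=W_i-W_iH\tilde W_i$ and using $\Omega D=0$ gives (4). ∎

To prove unimodality it suffices to show that (4) is positive for any two stationary points with $H\ne0$. Exchanging the two points then gives a contradiction. Thus $D$ is unique, and so is $\beta$, by strict convexity of $F(\cdot,D)$.

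### A.2 Proof of Theorem 1

*Under C1.* Choose $0<a\le1\le b$ with $aI\preceq Z_i'Z_i\preceq bI$ for all $i$. Put $B=(I+\tilde D)^{-1}$ and $K=HBH$. From $\tilde W_i=(\tilde D+(Z_i'Z_i)^{-1})^{-1}$ we get $aB\preceq\tilde W_i\preceq bB$. Also $W_i\preceq bI$.

Since $\Omega D=0$, we have $\langle\Omega,K\rangle=\langle\Omega,\tilde DB\tilde D\rangle\le\langle\Omega,\tilde D\rangle$. Hence (4) is at least

$$\kappa a\langle\Omega+U,K\rangle-mb^2\operatorname{tr}K\ge(\kappa a\lambda-mb^2)\operatorname{tr}K.$$

We may take $\bar\lambda=mb^2/(\kappa a)$.

*Under C2.* Write $u_iu_i'=\lambda t_iz_iz_i'$ with $t_i\ge0$, and put

$$\alpha_i=(z_i'Dz_i)^{1/2},\qquad\tilde\alpha_i=(z_i'\tilde Dz_i)^{1/2},\qquad\varphi_i=\frac{|\tilde\alpha_i^2-\alpha_i^2|}{(1+\alpha_i^2+\tilde\alpha_i^2)^{1/2}}.$$

Since $W_i=z_iz_i'/(1+\alpha_i^2)$, expression (4) is at least

$$\langle\Omega,\tilde D\rangle+\kappa\lambda\sum_it_i\varphi_i^2-\sum_i\varphi_i^2. \tag{5}$$

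If $U\preceq\lambda I/2$, then $\Omega\succeq\lambda I/2$, so $D=0$ and $\varphi_i^2\le C\operatorname{tr}\tilde D$. Thus (5) is positive for large $\lambda$ when $H\neq0$.

Otherwise, by (2), the top eigenvalue of $U/\lambda$ lies in $[1/2,2]$ for large $\lambda$. So $t$ ranges over a compact set on which $\sum_it_i\ge c$. On the support of $t$, the matrix $(\sqrt{t_it_k}\,G_{ik})$ has positive entries. By Perron's theorem, the top eigenvalue of $\sum_it_iz_iz_i'$ is simple, with an eigenvector that is a nonnegative combination of the $z_i$. This eigenvector has positive inner product with every $z_k$.

By compactness these properties hold uniformly in $t$, and they survive the perturbation $-\sum_iW_i/\lambda=O(1/\lambda)$. Since $\Omega\succeq0$, for large $\lambda$ there is a unit vector $e$ with

$$\Omega\succeq c\lambda(I-ee'),\qquad z_i'e\ge c\quad\text{for all }i.$$

Consequently $D=a^2ee'$ for some $a\ge0$.

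Put $\tilde a=(e'\tilde De)^{1/2}$ and $k=(\operatorname{tr}\tilde D-\tilde a^2)^{1/2}$. Then $\alpha_i=a\,z_i'e$ and $|\tilde\alpha_i-\tilde a\,z_i'e|\le\|z_i\|k$. For all $i,j$ and either sign it follows that

$$|\tilde\alpha_j\pm\alpha_j|\le C(|\tilde\alpha_i\pm\alpha_i|+k).$$

Up to absolute factors, $\varphi_i$ equals $|\tilde\alpha_i-\alpha_i|\min(1,\tilde\alpha_i+\alpha_i)$. Hence $\varphi_j\le C\varphi_i$ if $k\le|\tilde\alpha_i-\alpha_i|$, and $\varphi_j\le Ck$ otherwise.

Therefore (5) is at least $(c\lambda-C)(k^2+\min_i\varphi_i^2)$. The last factor vanishes only if $\tilde D=\tilde a^2ee'$ with $\tilde a=a$, that is, only if $H=0$. ∎

### A.3 Proof of Theorem 2

We first show that a certain geometric configuration forces two optima. We then construct it under C3 and under C4.

An *obstruction* consists of vectors $s_i\in R_i$ and a unit vector $e$, continuous in $\eta\in[0,\eta_0]$, such that $\Pi=\sum_is_is_i'$ satisfies $\Pi e=e$ and (a)–(d) hold.

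**(a)** At $\eta=0$ we have $\Pi\preceq I$, and $E=\ker(I-\Pi)$ has dimension two. No nonzero symmetric $H$ with range in $E$ satisfies $Z_iHs_i=0$ for all $i$.

For small $\eta$, the top eigenvalue $1+\omega$ of $\Pi$ on $e^\perp$ is then simple. It has a continuous unit eigenvector $f$, and $\omega(0)=0$. We shrink $\eta_0$ whenever needed.

**(b)** $\omega>0$ for $\eta>0$.

**(c)** For some subject $j$, the distance from $Z_jf$ to $\operatorname{span}(Z_je)$ is bounded away from zero.

**(d)** There are bounded functions $g(\eta)\in\mathbb R^q$ and $\gamma_i(\eta)\in\mathbb R$ such that
$$Z_i\{(f's_i)f+(e's_i)g+\gamma_ie\}=0\quad\text{for all }i.$$

**Lemma 2.** *If an obstruction exists, the conclusions of Theorem 2 hold.*

*Proof.* Constants may now depend on $\lambda_0$. Let $v_i$ be the least norm solution of $Z_i'v_i=\sqrt\lambda\,s_i$, and let $\beta^\circ$ minimize $P(\beta)-2v'X\beta$. For $T\ge2$ define

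$$D^\circ=Tee',\qquad y=X\beta^\circ+V(D^\circ)v,\qquad F^\circ=F(\beta^\circ,D^\circ).$$

Then $y$ is continuous in $\eta$, $\|y\|\le C\sqrt\lambda\,T$, and (3) applies at $(\beta^\circ,D^\circ)$ with $U=\lambda\Pi$. Put $\zeta(D)=\operatorname{tr}D-e'De$.

**Step 1: a barrier.** We show that there are constants $T_0,K_0,C_1$ such that, for $T\ge T_0$,

$$F(\beta,D)\le F^\circ\ \text{ and }\ \lambda\omega\zeta(D)\le1\quad\Longrightarrow\quad\zeta(D)\le K_0\ \text{ and }\ F(\beta,D)\ge F^\circ-C_1. \tag{6}$$

Assume the left side. Let $H=D-D^\circ$, let $P_\perp$ project onto $\{e,f\}^\perp$, and put

$$Q=\operatorname{tr}(P_\perp D)+\sum_is_i'HW_i(D)Hs_i.$$

We have $I-\Pi\succeq cP_\perp-\omega ff'$ and $f'Df\le\zeta(D)$. So (3) gives

$$0\ge F(\beta,D)-F^\circ\ge cQ-1+L(D)-L(D^\circ). \tag{7}$$

Since $L(D)\ge0$, it follows that $Q\le C\log T$.

By (a), the linear map $H\mapsto(P_\perp H,(Z_iHs_i)_i)$ is injective at $\eta=0$, hence uniformly so for small $\eta$. Also $\|P_\perp H\|^2=\|P_\perp D\|^2\le\|D\|\operatorname{tr}(P_\perp D)$ and $V_i\preceq C(1+\|D\|)I$. Therefore

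$$\|H\|^2\le C(1+\|D\|)Q\le C(T+\|H\|)Q.$$

For $T_0$ large this yields $\|H\|^2\le CTQ$ and $e'De\ge T/2$.

Put $\ell=De/(e'De)^{1/2}$, $S=D-\ell\ell'$ and $\xi=\ell-\sqrt T\,e$. Then $S\succeq0$, $Se=0$, and $\|\xi\|^2\le C\|H\|^2/T\le CQ$.

Write $W=W_j(\ell\ell')$. The functions $\ell\mapsto\log(1+\|Z_i\ell\|^2)$ are Lipschitz, and

$$L(D)-L(\ell\ell')=\sum_i\log\det\{I+W_i(\ell\ell')S\}\ge\log(1+\langle W,S\rangle).$$

Thus (7) gives

$$0\ge F(\beta,D)-F^\circ\ge cQ-1-C\sqrt Q+\log(1+\langle W,S\rangle).$$

Hence $Q$, $\|\xi\|$ and $\langle W,S\rangle$ are bounded, and $F(\beta,D)\ge F^\circ-C_1$.

To bound $\zeta(D)$ we use the identity

$$x'(I+AA')^{-1}x=\min_w\{\|x-Aw\|^2+\|w\|^2\}. \tag{8}$$

By (c), $\|Z_j(f-w\ell)\|\ge c-|w|\,\|Z_j\xi\|$ for every real $w$. Since $\xi$ is bounded, (8) gives $f'Wf\ge c$.

Every $x\perp e$ satisfies $(f'x)f=x-P_\perp x$, so $c(f'x)^2\le2x'Wx+C\|P_\perp x\|^2$. Summing over a rank one decomposition of $S$ gives

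$$c\,f'Sf\le2\langle W,S\rangle+CQ.$$

So $\zeta(D)\le\|\xi\|^2+f'Sf+Q$ is bounded, which proves (6).

**Step 2: a better point.** For $0<t\le1$ put

$$M=[\,e+tg,\ \sqrt t\,f,\ tg\,],\qquad b_i=(e's_i+t\gamma_i,\ \sqrt t\,f's_i,\ -t\gamma_i)'.$$

By (d), $Z_iMb_i=(e's_i)Z_ie$. Therefore $y_i-X_i\beta^\circ=v_i+T\sqrt\lambda\,Z_iMb_i$.

The vector in braces in (d) is orthogonal to $s_i\in R_i$. Summing these relations over $i$ gives $e'g+\sum_i\gamma_ie's_i=-(1+\omega)$. Hence

$$\|M\|^2+\sum_i\|b_i\|^2=2-t\omega+2t^2(\|g\|^2+\|\gamma\|^2).$$

Take $D=TMM'$. By (8), the quadratic and trace terms of $F(\beta^\circ,D)$ sum to at most

$$\|v\|^2+\lambda T\Big(\|M\|^2+\sum_i\|b_i\|^2\Big).$$

At $D^\circ$ they sum to $\|v\|^2+2\lambda T$. Moreover $D\preceq2D^\circ+CTtI$, so $V(D)\preceq(2+CTt)V(D^\circ)$. Taking $t$ to be a small constant multiple of $\omega$ gives

$$\min F\le F^\circ-c\lambda T\omega^2+N\log(2+CT\omega). \tag{9}$$

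**Step 3: the crossing.** Fix $K>K_0+\sqrt q\,J$ so large that $1/(\lambda_0K)\le\omega(\eta_0)$. Let $\eta_1$ be the first point at which $\lambda\omega=1/K$, and set $T=C_2\lambda$. At $\eta_1$, (9) reads

$$\min F\le F^\circ-cC_2/K^2+N\log(2+CC_2/K).$$

Choose $C_2$, independently of $\lambda$, so that this bound is below $F^\circ-C_1$ and $C_2\lambda_0\ge T_0$. Then $\|y\|\le C\lambda^{3/2}$ along the whole path.

By (6), for $\eta\in[0,\eta_1]$ every global minimizer has $\zeta\le K_0$ or $\zeta\ge K$. The first case occurs at $\eta=0$, where $\omega=0$. The second occurs at $\eta_1$, where $\min F<F^\circ-C_1$.

The sets of $\eta$ at which each case occurs are closed, by continuity and coercivity. They cover an interval, so they meet. At a common point there are two global minimizers. Since $|\zeta(D)-\zeta(\tilde D)|\le\sqrt q\,\|D-\tilde D\|$, their covariance matrices are at distance at least $J$.

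At $\eta_1$ we also have

$$\min F<\min_{\zeta\le K}F<\min_{\zeta=K}F.$$

With $\zeta$ held fixed, these strict inequalities persist for all nearby $y$. A minimizer over $\{\zeta\le K\}$ is then a local minimizer that is not global. ∎

Both constructions start from vectors $a_i\in R_i$ for two or three subjects. If their sum $a$ satisfies $a_i'a>0$ for each of them, put

$$e=a/\|a\|,\qquad s_i=a_i/(a_i'a)^{1/2}.$$

For all other subjects put $s_i=0$ and $\gamma_i=0$. Then $\Pi a=\sum_ia_i=a$.

**An obstruction under C3.** Call the two subjects 1 and 2, and let $R=R_1\cap R_2$. We choose orthonormal $x_1\in R_1$ and $x_2\in R_2$ so that the projection $\bar x$ of $x_1$ on $R_2$ is nonzero.

- If $R\ne0$, label the subjects so that $R_2\ne R$. Take $x_1\in R$ and $x_2\in R_2\cap R^\perp$.
- If $R=0$, label them so that $\dim R_2\ge2$. Take $x_1$ not orthogonal to $R_2$, and $x_2\in R_2\cap x_1^\perp$.

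Put $a_1=x_1$ and $a_2=x_2-\eta\bar x$. At $\eta=0$, $\Pi$ is the projection on $E=\operatorname{span}(x_1,x_2)$.

A vector of $E$ orthogonal to $R_2$ is orthogonal to $x_2$. It is then a multiple of $x_1$, and so is zero because $\bar x\neq0$. Thus $Z_2$ is injective on $E$, which gives (c) by continuity.

If $H$ is as in (a), subject 2 gives $Hx_2=0$ and subject 1 gives $x_1'Hx_1=0$. So $H=0$, proving (a). For small $\eta>0$ we have $a_1'a_2<0$, and hence

$$2+\omega=\operatorname{tr}\Pi=\sum_{i=1}^2\frac{\|a_i\|^2}{\|a_i\|^2+a_1'a_2}>2.$$

This proves (b).

For (d), there is a bounded $\theta$ with $f+\theta e\in R^\perp$. This is immediate if $R=0$. If $R\neq0$, then $\bar x=x_1$, so $f\in\operatorname{span}(e,x_2)$, and $x_2\in R^\perp$.

Since $R^\perp=R_1^\perp+R_2^\perp$, write $f+\theta e=o_1+o_2$ with bounded $o_i\in R_i^\perp$. Put $\mu_i=f's_i/e's_i$ and take

$$g=-\mu_1o_2-\mu_2o_1,\qquad\gamma_i=\theta f's_i.$$

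The vector in braces in (d) is then a multiple of $o_i$, as required.

**An obstruction under C4.** Let $G=(G_{ik})_{i,k\le3}$ and $h=(G_{14},G_{24},G_{34})'$. Since $G_{12}G_{13}G_{23}<0$, there is $w\in\mathbb R^3$ with $w_iw_k=-G_{ik}$ for $i\ne k$. Its entries are nonzero, and

$$G=\Delta-ww',\qquad\Delta=\mathrm{diag}(\delta_i),\qquad\delta_i=G_{ii}+w_i^2.$$

Let $x$ be the cross product $w\times h$. Then $w_3x_3=G_{14}G_{23}-G_{13}G_{24}\ne0$, and likewise $x_1,x_2\ne0$.

Choose $k\in\mathbb R^3$ with $h'k=0$ and $w'k=\epsilon\in\{1,-1\}$. Put $a_i=(x_i+\eta k_i)z_i$ for $i\le3$. At $\eta=0$ we have $a_i'a=\delta_ix_i^2>0$. For small $\eta$,

$$\Pi=\sum_{i\le3}t_iz_iz_i',\qquad t_i^{-1}=\delta_i-\frac{\epsilon\eta w_i}{x_i+\eta k_i}.$$

At $\eta=0$ the nonzero eigenvalues of $\Pi$ are those of $I-\Delta^{-1/2}ww'\Delta^{-1/2}$. So $\Pi\preceq I$, and the eigenvalue 1 is double. Its eigenspace is $E=\{\sum_i\nu_iz_i:w'\nu=0\}$, on which $z_i$ acts as the functional $\delta_i\nu_i$.

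These three functionals are pairwise independent, because all $w_i\ne0$. So the projections of $z_1,z_2,z_3$ on $E$ span three distinct lines. An $H$ as in (a) defines a quadratic form on the plane $E$ that vanishes on these lines, and hence $H=0$. This proves (a).

At $\eta=0$ write $f=\sum_i\nu_iz_i$ with $w'\nu=0$. The vector $\nu$ is not proportional to $x$. Differentiating the simple top eigenvalue of $\Pi-ee'$ gives

$$\frac{d\omega}{d\eta}(0)=\sum_i\frac{dt_i}{d\eta}(0)\,(z_i'f)^2=\epsilon\sum_iw_ix_i\mu_i^2,\qquad\mu_i=\nu_i/x_i.$$

We know that $\sum_iw_ix_i=\sum_iw_ix_i\mu_i=0$. If the displayed sum also vanished, then $w_1x_1(\mu_1-\mu_2)(\mu_1-\mu_3)=0$, and similarly for the other two indices. All $\mu_i$ would be equal, a contradiction. A suitable sign $\epsilon$ therefore gives (b).

For every $\eta$ we have $z_4'a=h'(x+\eta k)=0$. At $\eta=0$ we have $z_4'f=h'\nu\ne0$, since otherwise $\nu$ would be proportional to $w\times h$. This gives (c) with $j=4$. Finally, (d) holds with $g=0$ and $\gamma_i=-(f's_i)\,z_i'f/z_i'e$ for $i\le3$. Theorem 2 follows from Lemma 2. ∎

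**Remark (the case $\lambda_1^r>0$).** Add $\lambda_1^r\sum_j\sqrt{D_{jj}}$ to (1). Take $y_i=tZ_ib$ with $Z_1b\ne0$. At $t=0$ the minimizer has $D=0$. For large $t$ no minimizer has $D=0$, since this costs at least $\kappa\|y\|^2$ while $(\beta,D)=(0,tI)$ costs $O(t)$.

For bounded $t$ and $\beta$, the criterion at $D$ exceeds its value at $0$ by at least $\lambda_1^r\sqrt{\operatorname{tr}D}-C\operatorname{tr}D$. So on a bounded range of $t$ there is $\varepsilon>0$ such that no global minimizer has $0<\operatorname{tr}D<\varepsilon$. The crossing argument of Step 3 gives two global minimizers.

### A.4 Proof of Corollary 1

Sufficiency is Theorem 1. Conversely, if some $\lambda$ gives uniqueness for every $y$, then C3 fails by Theorem 2. Take $R_j$ of dimension at least two. Each $R_i$ then equals $R_j$ or is orthogonal to it.

If $R_j\ne\mathbb R^q$, choose nonzero $x\in R_j$ and $w\perp R_j$. Then $Z_i(xw'+wx')Z_i'=0$ for all $i$, contradicting identifiability. So $R_j=\mathbb R^q$, and since every $R_i$ is nonzero, C1 holds. ∎

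### A.5 Proof of Theorem 3

**The cases.** If all $n_i\ge q$, C1 holds almost everywhere. If some $n_i<q$ and some $n_k\ge2$, C3 holds almost everywhere.

Suppose all $n_i=1$. Almost everywhere, all $G_{ik}$ are nonzero and the three products in C4 are distinct for every four subjects, because the relevant polynomials are nonzero when $q\ge2$. If some triangle has $G_{ik}G_{kl}G_{li}<0$, then C4 holds. Otherwise, choosing signs so that all $G_{1i}>0$ gives C2.

Theorem 1 now gives part 1. Theorem 2, with $\lambda_0=1$ and $\lambda=(\rho/C)^{2/3}$, gives the lower bound in part 2.

The upper bound rests on the next lemma. Its proof follows the transversality approach to nondegeneracy in semidefinite programming (Alizadeh et al., 1997; Shapiro, 1997).

**Lemma 3.** *Almost every design has the following property. If $s_i\in R_i$, $\Pi=\sum_is_is_i'\preceq I$, and a symmetric $H$ satisfies $(I-\Pi)H=0$ and $Z_iHs_i=0$ for all $i$, then $H=0$.*

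*Proof.* Fix a nonempty set $\mathcal A$ of subjects and an integer $0\le r<q$. The positive semidefinite matrices of rank $r$ form a manifold $\mathcal N$. Its normal space at $A$ consists of the symmetric $H$ with $AH=0$.

On the open set where $v_i\ne0$ for all $i\in\mathcal A$, define

$$\Phi(Z,v)=I-\sum_{i\in\mathcal A}s_is_i',\qquad s_i=Z_i'v_i.$$

Varying $Z$ moves each $s_i$ freely. A normal $H$ that is orthogonal to the image of the differential therefore has all $Hs_i=0$, and so $H=H\Pi=0$. Thus $\Phi$ is transversal to $\mathcal N$.

The parametric transversality theorem states that $\Phi(Z,\cdot)$ is then transversal to $\mathcal N$ for almost every $Z$ (Guillemin and Pollack, 1974, Chapter 2, §3). Discard the exceptional sets for the finitely many pairs $(\mathcal A,r)$.

Suppose a nonzero $H$ as in the lemma exists. Take $\mathcal A=\{i:s_i\ne0\}$ and $r=\operatorname{rank}(I-\Pi)$. Then $H$ is a nonzero normal vector orthogonal to all derivatives in $v$, contradicting transversality. ∎

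For such a design, compactness gives $c,\varepsilon>0$ such that

$$\|AH\|^2+\sum_i\|Z_iHs_i\|^2\ge c\|H\|^2 \tag{10}$$

for all symmetric $H$, whenever $s_i\in R_i$, $A\succeq0$ and $\|A+\sum_is_is_i'-I\|\le\varepsilon$.

**Size of a stationary point.** Let $\|y\|\le\rho$ and $\lambda\ge1$. By (2) and $V\succeq I$,

$$\lambda_2^f\|\beta\|^2\le v'X\beta=v'y-v'Vv\le\rho^2/4.$$

Hence $r_i=y_i-X_i\beta$ has norm at most $C\rho$.

Let $\bar v_i$ be the projection of $v_i$ on the column space of $Z_i$. Since $\Omega\succeq0$, we have $\|\bar v_i\|\le C\|u_i\|\le C\sqrt\lambda$. Using $\Omega D=0$ and $Z_iDu_i=r_i-v_i$,

$$\lambda\operatorname{tr}D\le\sum_iu_i'Du_i=\sum_i\bar v_i'(r_i-v_i)\le C\sqrt\lambda\,\rho.$$

So every stationary point has $\|D\|\le C\rho/\sqrt\lambda$.

**Uniqueness.** Take two stationary points. For large $\lambda$, (10) applies with $s_i=u_i/\sqrt\lambda$ and $A=\Omega/\lambda$. We have

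$$\|AH\|^2=\|A\tilde D\|^2\le C\|\tilde D\|\langle A,\tilde D\rangle,\qquad\tilde V_i\preceq C(1+\|\tilde D\|)I.$$

Since $W_i$ and $\tilde W_i$ are bounded, (4) is at least

$$\left\{\frac{c\lambda}{1+\rho/\sqrt\lambda}-C\right\}\|H\|^2.$$

This is positive for $H\ne0$ once $\lambda$ exceeds a sufficiently large constant times $1+\rho^{2/3}$. ∎
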